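# The MMSE of Noisy Order Statistics for Exchangeable Log-Concave Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random vector in $\mathbb R^n$ is observed in white Gaussian noise of standard deviation $\sigma$, and the sorted data are estimated from the sorted observation. This paper determines the largest and the smallest minimum mean square error (MMSE) over all exchangeable, isotropic, log-concave priors, up to universal constants and for all $n\ge2$ and $\sigma>0$. The entries may be dependent. With $s=\min\{\sigma,1\}$, the largest MMSE has order $s\log(1+ns)$ and the smallest has order $s^2+\min\{n\sigma^2,\sigma,n^{-1/5}\}$. Hence, for $\sigma\le n^{-1/5}$, all these priors have the same MMSE up to a logarithmic factor. The exponent $1/5$ is sharp. The lower bound comes from a Cramér–Rao type inequality that requires no bound on the Fisher information. The proofs use the recently established Kannan–Lovász–Simonovits theorem.

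## I. Introduction

Data are often perturbed before they are released, for instance to protect privacy. A user may need only the sorted values, since these determine every quantile and every other symmetric statistic. Dytso, Cardone and Poor [1] proposed to measure the effect of the perturbation by the MMSE of estimating the sorted data from the sorted noisy data.

Their framework covers exchangeable data, and their bounds on the growth of the MMSE concern independent standard Gaussian entries. In that case they proved that the MMSE is $o(n)$. They also found that the regularity condition of the Bayesian Cramér–Rao bound fails, and their maximum entropy bound is only $(n!)^{-2/n}n\sigma^2/(1+\sigma^2)=O(1/n)$. They left tight lower bounds as an open problem.

We study the question behind these results: *How large and how small can the error be, as a function of the data size and the noise level, when the entries may be dependent?* We answer it for exchangeable log-concave priors and Gaussian noise. These priors include the uniform distribution on any convex body that is invariant under permutations of the coordinates.

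### A. Related Work

Predictors of ordered random effects were compared in [3], and recovery of the sorting permutation was studied in [2]. When the prior is unknown, the problem is close to deconvolution, and the minimax error per entry decays only logarithmically at a fixed Gaussian noise level [4], [5]. Here, as in [1], the prior is known.

With no observation, the MMSE is the total variance of the order statistics. For independent and identically distributed (i.i.d.) log-concave entries of unit variance, it is $O(\log n)$ by the work of Bobkov and Ledoux [6]. For dependent centered entries that satisfy a Poincaré inequality, Bobkov and Götze [7] bounded the average deviation of an order statistic by $O((\log n/n)^{1/3})$. Tails and means of order statistics of log-concave vectors were estimated in [8], [9].

The Kannan–Lovász–Simonovits (KLS) conjecture is now a theorem; see [10] and also [11]. Klartag and Ordentlich [12] related Poincaré constants to estimation in Gaussian noise; see also [13]. Together, [10] and [12] give the term $s^2$ in our lower bound. For the other terms we must count how many directions of the sorted vector remain uncertain after the observation.

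Several of our tools have earlier sources. Lemma 4 combines the $H^{-1}$ method of [14], [15] with the local proofs of Prékopa's theorem in [16], [17]. Lemma 5 uses Klartag's needle decomposition [18]. Lemma 7 is a local form of a known comparison between $W_2$ and $H^{-1}$ [6], [19]. The blocking argument in Lemma 8 is related to the one in [7].

### B. Contributions

The following statements concern exchangeable, isotropic, log-concave priors and Gaussian noise.

1. We determine *both extremes of the MMSE* at every data size and noise level (Section III). For the centered order statistics, isotropy can be replaced by a normalization of scale.
2. We prove the *upper bound* $O(s\log(1+ns))$ (Sections IV and V). At a fixed noise level, the total error over all $n$ order statistics is therefore $O(\log n)$.
3. We prove a *Cramér–Rao type inequality* and derive from it the best lower bound valid over the whole class (Section VI).
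4. We exhibit *extremal priors* (Section VII). One of them has dependent entries and an MMSE of order $n^{-1/5}$ throughout the range $n^{-1/5}\le\sigma\le n^{-1/10}$.

## II. Notation, Definitions and System Model

Throughout, $n\ge2$. The vector $\vec x=(x_{(1)},\dots,x_{(n)})$ is $x\in\mathbb R^n$ in ascending order. The map $x\mapsto\vec x$ is 1-Lipschitz for the Euclidean norm $\|\cdot\|$. The variance of a random vector is the sum of the variances of its entries. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$.

For the random vector under discussion, $N(t)$ is the number of entries that are at most $t$. For a Borel set $S\subset\mathbb R$, $|S|$ is its Lebesgue measure and
$$h_S(x)=\int_0^x 1_S(t)\,dt .$$
This function is nondecreasing and 1-Lipschitz. We apply it to vectors entrywise.

**Definition 1.** The class $\mathcal C_n$ consists of the random vectors in $\mathbb R^n$ that have a log-concave density, are exchangeable, and are isotropic (zero mean and identity covariance). A member is *regular* if its density is $e^{-V}$, where $V$ is smooth on $\mathbb R^n$ and has bounded Hessian.

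The observation is $Y=X+\sigma Z$, where $Z\sim\mathcal N(0,I_n)$ is independent of $X$. For exchangeable $X$, the function $y\mapsto\mathbb E[\vec X|Y=y]$ is symmetric. Therefore
$$m_X(\sigma):=\mathrm{mmse}(\vec X|\vec Y)=\mathbb E\,\mathrm{Var}(\vec X|Y)=\tfrac12\mathbb E\|\vec X-\vec X'\|^2, \tag{1}$$
where $X'$ is a conditionally independent copy of $X$ given $Y$.

The Poincaré constant $C_P(\xi)$ is the least $C$ such that $\mathrm{Var}\,g(\xi)\le C\,\mathbb E\|\nabla g(\xi)\|^2$ for all locally Lipschitz $g$. We use the following known results.

**(K1)** [10, Thm. 1.1] If $X$ is isotropic and log-concave, then $C_P(X)\lesssim1$. Consequently, $\mathbb E e^{c|u(X)-\mathbb Eu(X)|}\le6$ for every 1-Lipschitz $u$, with a universal $c>0$ [7, Lemma 2.2].

**(K2)** [12, Thm. 1.1] For square integrable $g(\xi)$,
$$\mathrm{Var}\,g(\xi)\le(1+C_P(\xi)/\sigma^2)\,\mathbb E\,\mathrm{Var}(g(\xi)\,|\,\xi+\sigma Z).$$

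**(K3)** [20] If $\xi$ has density $e^{-U}$ with $\nabla^2U\succ0$, then $\mathrm{Var}\,g(\xi)\le\mathbb E\langle(\nabla^2U)^{-1}\nabla g,\nabla g\rangle$. In particular, every posterior of a log-concave prior given $Y$ has Poincaré constant at most $\sigma^2$.

**(K4)** [15], [21] Let $\xi$ have density $e^{-U}$ with $U$ smooth and convex, and let $\mathcal L=\Delta-\nabla U\cdot\nabla$. For $\varphi\in C_c^\infty$,
$$\mathbb E(\mathcal L\varphi)^2=\mathbb E\|\nabla^2\varphi\|_{\rm HS}^2+\mathbb E\langle\nabla^2U\,\nabla\varphi,\nabla\varphi\rangle .$$
The functions $\mathcal L\varphi$ are dense among the square integrable functions of mean zero.

**(K5)** [18, Thms. 1.2 and 1.5] Let $X$ be regular, and let $A,B\subset\mathbb R^n$ have positive probability. There exist a 1-Lipschitz function $u$ and a partition of $\mathbb R^n$ into points and line intervals, called needles, with the following properties. If $\alpha$ is the needle containing $X$, then almost surely:

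- $\mathbb P(A|\alpha)/\mathbb P(A)=\mathbb P(B|\alpha)/\mathbb P(B)$;
- $|u(x)-u(x')|=\|x-x'\|$ for $x,x'\in\alpha$;
- unless $\alpha$ is a point, $X$ given $\alpha$ has a smooth log-concave density on $\alpha$.

**(K6)** [22, Lemmas 5.4 and 5.5] A log-concave density $p$ on $\mathbb R$ with mean zero and variance one satisfies $p\le1$ and $p(0)\ge1/8$. It gives mass at least $1/e$ to each side of the origin.

## III. On the Range of the MMSE

**Theorem 1.** For all $n\ge2$ and $\sigma>0$, with $s=\min\{\sigma,1\}$,
$$\sup_{X\in\mathcal C_n}m_X(\sigma)\asymp s\log(1+ns), \tag{2}$$
$$\inf_{X\in\mathcal C_n}m_X(\sigma)\asymp s^2+\min\{n\sigma^2,\ \sigma,\ n^{-1/5}\}. \tag{3}$$

The proof occupies Sections IV–VII. The orders of magnitude are as follows.

| Noise level | Smallest MMSE | Largest MMSE |
|---|---|---|
| $\sigma\le n^{-1}$ | $n\sigma^2$ | $n\sigma^2$ |
| $n^{-1}\le\sigma\le n^{-1/5}$ | $\sigma$ | $\sigma\log(1+n\sigma)$ |
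| $n^{-1/5}\le\sigma\le n^{-1/10}$ | $n^{-1/5}$ | $\sigma\log n$ |
| $n^{-1/10}\le\sigma\le1$ | $\sigma^2$ | $\sigma\log n$ |
| $\sigma\ge1$ | $1$ | $\log n$ |

Isotropy matters only for the sample mean $\bar X=\frac1n\sum_iX_i$. This is the content of the next result, which is proved in Appendix D.

**Corollary 2.** Let $X$ be any exchangeable vector with a log-concave density, scaled so that $\mathrm{Var}(X_1-X_2)=2$. Then, for all $\sigma>0$,
$$\min\{n\sigma^2,\sigma,n^{-1/5}\}\lesssim\mathrm{mmse}(\vec X-\bar X\mathbf 1\,|\,\vec Y)\lesssim s\log(1+ns).$$

We begin with some reductions.

**Lemma 3.** For $X\in\mathcal C_n$, the function $m_X(\sigma)$ is nondecreasing and $m_X(\sigma)/\sigma^2$ is nonincreasing. Moreover,
$$s^2\lesssim m_X(\sigma)\le n\sigma^2,\qquad m_X(\sigma)\le\mathrm{Var}(\vec X)\lesssim m_X(1).$$
Finally, $m_X$ is a pointwise limit of the MMSE functions of regular members of $\mathcal C_n$.

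*Proof.* Let $\sigma_2<\sigma_1$ and $\tau^{-2}=\sigma_2^{-2}-\sigma_1^{-2}$. One observation at level $\sigma_2$ is equivalent to two observations with independent noises at levels $\sigma_1$ and $\tau$. Applying (K2) and (K3) to the posterior given the first of these gives
$$m_X(\sigma_2)\le m_X(\sigma_1)\le(1+\sigma_1^2/\tau^2)\,m_X(\sigma_2)=(\sigma_1/\sigma_2)^2m_X(\sigma_2).$$
In particular, $m_X$ is continuous. The estimator $\vec Y$ has error at most $n\sigma^2$. The other bounds follow from (K1), (K2) and $\mathrm{Var}(\vec X)\ge\mathrm{Var}(\sqrt n\bar X)=1$.

For an independent standard Gaussian vector $G$, the vector $X^\varepsilon=(X+\varepsilon G)/\sqrt{1+\varepsilon^2}$ is regular. Observing it at level $\sigma$ amounts to observing $X$ at a level $\sigma_\varepsilon\to\sigma$. Hence
$$\big|m_{X^\varepsilon}(\sigma)^{1/2}-m_X(\sigma_\varepsilon)^{1/2}\big|^2\le\mathbb E\|X^\varepsilon-X\|^2\to0. \qquad\blacksquare$$

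Accordingly, in Sections IV–VI we assume that $X$ is regular.

## IV. Counting Statistics under the Posterior

The Poincaré inequality does not apply to an indicator function. The following substitute places all derivatives on the marginal densities. Its proof is in Appendix A.

**Lemma 4.** Let $\xi$ have density $e^{-U}$ on $\mathbb R^n$, where $U$ is smooth, has bounded Hessian, and satisfies $\nabla^2U\succeq\sigma^{-2}I$. Let $p_i=e^{-W_i}$ be the density of $\xi_i$. For every bounded measurable $f$ with compact support and every $t\in\mathbb R$,
$$\mathrm{Var}\sum_if(\xi_i)\le\sigma^2\sum_i\int f^2\,\big(W_i''+(W_i')^2\big)\,p_i, \tag{4}$$
$$\mathrm{Var}\,N(t)\le\sigma^2\sum_i\big(2p_i(t)^2+|p_i'(t)|\big). \tag{5}$$

The lemma applies to the posterior of $X$ given $Y$. To bound the resulting terms, we divide the line into windows adapted to the prior.

Let $p$ and $F$ be the density and distribution function of $X_1$, and let $q=1-F$. Define $t_j$, $j\in\mathbb Z$, by
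$$q(t_j)=2^{-j}q(0),\qquad F(t_{-j})=2^{-j}F(0)\qquad(j\ge0).$$
Put $I_j=[t_j,t_{j+1}]$, $\ell_j=|I_j|$ and $n_j=n2^{-|j|}$.

By log-concavity, $p\circ q^{-1}$ is concave and positive on $(0,1)$. It therefore varies by a bounded factor on $[v/2,v]$ whenever $v\le1-1/e$. The same holds for $p\circ F^{-1}$. With (K6), this gives
$$\mathbb P(X_1\in I_j)\asymp2^{-|j|},\qquad p\asymp\frac{2^{-|j|}}{\ell_j}\ \text{ on }I_j,\qquad\ell_{j+1}\asymp\ell_j,\qquad\ell_0\asymp1. \tag{6}$$
Since $-\log q$ and $-\log F$ are convex, we also have $\ell_0\ge\ell_1\ge\cdots$ and $\ell_{-1}\ge\ell_{-2}\ge\cdots$.

Let $p_i(\cdot|Y)=e^{-W_i(\cdot|Y)}$ be the posterior density of $X_i$. These $n$ random functions have the same law. The next lemma, proved in Appendix B, says that on average they vary on a scale not much smaller than $\sigma\ell_j$.

**Lemma 5.** For $\sigma\le1$, $t\ge0$ and $j\in\mathbb Z$,
$$\mathbb E\sup_{r\ge t}p_1(r|Y)\lesssim\frac{p(t)}\sigma, \tag{7}$$
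$$\mathbb E\int_{I_j}W_1'(r|Y)^2\,p_1(r|Y)\,dr\lesssim\frac{2^{-|j|}(1+|j|)^2}{\sigma^2\ell_j^2}. \tag{8}$$

Together, these lemmas control local counts under the prior.

**Lemma 6.** There is a measure $\Lambda$ on $\mathbb R$ such that $\Lambda(I_j)\lesssim n_j(1+|j|)^2/\ell_j^2$ for all $j$, and
$$\mathrm{Var}\sum_if(X_i)\le\int f^2\,d\Lambda$$
for every bounded measurable $f$ with compact support.

*Proof.* Take an observation $Y$ at noise level one. By (K1), (K2) and (4), the variance bound holds with
$$\Lambda(dr)=Cn\,\mathbb E\big[\big(W_1''+(W_1')^2\big)p_1\big](r|Y)\,dr .$$
Let $0\le\chi\le1$ equal one on $I_j$, vanish outside $I_{j-1}\cup I_j\cup I_{j+1}$, and satisfy $|\chi'|\lesssim1/\ell_j$. Integration by parts gives
$$\int\chi W_1''p_1=\int\big(\chi(W_1')^2-\chi'W_1'\big)p_1 .$$
The bound on $\Lambda(I_j)$ follows from $|\chi'W_1'|\le(\chi')^2+(W_1')^2$, (6) and (8). $\blacksquare$

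## V. The Upper Bound

We need two ways to bound the variance of a sorted vector. The first is efficient where the entries are dense. The second is efficient on any set of small length. Both are proved in Appendix C.

**Lemma 7.** Let the entries of $\xi$ have positive continuous densities with sum $\rho$. For every Borel set $S$,
$$\mathrm{Var}\,h_S(\vec\xi)\lesssim\int_S\frac{\mathrm{Var}\,N(t)}{\rho(t)}\,dt .$$

**Lemma 8.** Let $C_P(\xi)\le\sigma^2$, and let $h:\mathbb R\to[0,b]$ be nondecreasing and 1-Lipschitz. With $T=\sum_i\mathbb Eh(\xi_i)$,
$$\mathrm{Var}\,h(\vec\xi)\lesssim\sigma^{4/3}(bT)^{1/3}.$$

*Proof of the upper bound in (2).* By Lemma 3, it suffices to prove $m_X(\sigma)\lesssim\sigma L$ for $1/n\le\sigma\le1$, where $L=\lceil\log_2(2+n\sigma)\rceil$. Define
$$\rho(t|Y)=\sum_ip_i(t|Y),\qquad a_j=n\min_{I_j\cup I_{j+1}}p\asymp\frac{n_j}{\ell_j}.$$
For $|j|<L$, let $B_j=\{t\in I_j:\rho(t|Y)<a_j/8\}$. For $|j|\ge L$, let $B_j=I_j$. Let $S$ be the complement of $\bigcup_jB_j$. These sets depend only on $Y$, and $\vec X=h_S(\vec X)+\sum_jh_{B_j}(\vec X)$. By the triangle inequality,
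$$m_X(\sigma)^{1/2}\le\big(\mathbb E\,\mathrm{Var}(h_S(\vec X)|Y)\big)^{1/2}+\sum_j\big(\mathbb E\,\mathrm{Var}(h_{B_j}(\vec X)|Y)\big)^{1/2}. \tag{9}$$

*Step 1: the set $S$.* For $j\ge0$,
$$\mathbb E\int_{I_j}\mathrm{Var}(N(t)|Y)\,dt\overset{\rm(a)}\le4n\sigma^2\,\mathbb E\sup_{r\ge t_j}p_1(r|Y)\overset{\rm(b)}\lesssim\sigma a_j ,$$
where (a) uses (5) and the unimodality of $p_1(\cdot|Y)$, and (b) uses (6) and (7). Reflection gives the same bound for $j<0$. Lemma 7, applied to the posterior, now yields
$$\mathbb E\,\mathrm{Var}(h_S(\vec X)|Y)\lesssim\sigma L. \tag{10}$$

*Step 2: the length of $B_j$.* Put $M_j=\sigma n_j\ell_j^2$. We claim that
$$\mathbb E|B_j|\lesssim\ell_j\min\{1,L^2M_j^{-2/3}\}. \tag{11}$$
This is immediate if $M_j<1$. It is also immediate if $|j|\ge L$, since then $M_j\lesssim1$. In the remaining case set $\delta=\sigma\ell_{j+1}M_j^{-1/3}\le\ell_{j+1}$. If $t\in B_j$, then at least one of the following holds:
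$$\int_t^{t+\delta}\rho(r|Y)\,dr<\frac{a_j\delta}2,\qquad\int_t^{t+\delta}\Big(\partial_r\sqrt{\rho(r|Y)}\Big)^2dr\ge\frac{a_j}{8\delta}.$$
Indeed, if the first fails, then $\sqrt\rho$ rises by at least $\sqrt{a_j/8}$ within $[t,t+\delta]$.

The first integral is $\mathbb E[N(t+\delta)-N(t)|Y]$. Its mean is at least $a_j\delta$, and its variance is at most $\Lambda([t,t+\delta])$. For the second integral, the Cauchy–Schwarz inequality gives $(\partial_r\sqrt\rho)^2\le\frac14\sum_i(W_i')^2p_i$.

Apply Chebyshev's inequality to the first event and Markov's inequality to the second, and integrate over $t\in I_j$. By Lemma 6 and (8),
$$\mathbb E|B_j|\lesssim\frac1{a_j^2\delta}\cdot\frac{n_jL^2}{\ell_j^2}+\frac{\delta^2}{a_j}\cdot\frac{n_jL^2}{\sigma^2\ell_j^2}\lesssim\ell_jL^2M_j^{-2/3}.$$
This proves (11).

*Step 3: the contribution of $B_j$.* For $j\ge0$, the function $h_{B_j}$ takes values in $[0,|B_j|]$ and vanishes to the left of $t_j$. Apply Lemma 8 to the posterior, with $b=|B_j|$ and $T\le|B_j|\sum_i\mathbb P(X_i>t_j|Y)$. Hölder's inequality and (11) give
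$$\mathbb E\,\mathrm{Var}(h_{B_j}(\vec X)|Y)\lesssim\sigma^{4/3}(\mathbb E|B_j|)^{2/3}n_j^{1/3}\lesssim\sigma L\min\Big\{\Big(\frac{M_j}{L^3}\Big)^{1/3},\Big(\frac{M_j}{L^3}\Big)^{-1/9}\Big\}.$$
Reflection covers $j<0$. Along $j=0,1,\dots$ and along $j=-1,-2,\dots$, the number $M_j$ at least halves at each step. The sum in (9) is therefore dominated by geometric series and is $\lesssim\sqrt{\sigma L}$. With (10), the bound follows. $\blacksquare$

## VI. The Lower Bound

### A. A Cramér–Rao Type Inequality

The density of $\vec X$ need not vanish on the boundary of its support, which is the difficulty met in [1]. We avoid the boundary by integrating by parts in the unsorted variable. A second difficulty is that the Fisher information is unbounded over $\mathcal C_n$. We avoid it by using a direction in which the score of the prior has a fixed sign.

**Lemma 9.** Let $w$ be a smooth bounded vector field with bounded derivatives, and suppose that $w\cdot\nabla V\ge0$. Let $\Phi$ be smooth with bounded gradient. For every possibly randomized estimator $\hat\Phi$ based on $Y$ and every $a>0$,
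$$\mathbb E\Big[(w\cdot\nabla\Phi)(X)\,1\{|\Phi(X)-\hat\Phi|<a\}\Big]\le a\Big(2\,\mathbb E|\mathrm{div}\,w(X)|+\frac{\mathbb E\|w(X)\|}\sigma\Big).$$

*Proof.* Condition on the randomization. Let $\Psi(x,y)$ be $\Phi(x)-\hat\Phi(y)$ clipped to $[-a,a]$. Integrating by parts in $x$ against the joint density of $(X,Y)$ shows that the left side equals
$$\mathbb E[w\cdot\nabla_x\Psi]=-\mathbb E\big[\Psi\cdot(\mathrm{div}\,w-w\cdot\nabla V+w\cdot Z/\sigma)\big].$$
By the sign assumption, $\mathbb E|w\cdot\nabla V|=\mathbb E[w\cdot\nabla V]=\mathbb E\,\mathrm{div}\,w$. Finally, $|\Psi|\le a$ and $\mathbb E|w\cdot Z|\le\mathbb E\|w\|$. $\blacksquare$

Exchangeability supplies such fields. Since $V$ is convex and symmetric, comparing its gradient at $x$ and at a transposition of $x$ gives the classical Schur condition
$$(x_i-x_j)\big(\partial_iV(x)-\partial_jV(x)\big)\ge0. \tag{12}$$
Thus a field that moves pairs of entries apart at equal speeds is admissible.

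### B. Proof of the Lower Bound in (3)

We show that there are universal constants $C_0,n_*$ such that
$$m_X(\sigma)\gtrsim\sigma\qquad\text{if }n\ge n_*\text{ and }C_0/n\le\sigma\le n^{-1/5}. \tag{13}$$
This suffices. Lemma 3 extends (13) to $m_X\gtrsim n\sigma^2$ for smaller $\sigma$ and to $m_X\gtrsim n^{-1/5}$ for larger $\sigma$. It also gives $m_X\gtrsim s^2$, which covers $n<n_*$.

*Step 1: choice of cells.* Put $\mu=n\sigma$. By (6), the convex function $-\log p$ is bounded on $I_{-1}\cup I_0\cup I_1$. Hence $|p'|\lesssim1$ on $I_0$ and $\int_{I_0}|p''|\lesssim1$. Also $\Lambda(I_0)\lesssim n$. By Markov's inequality, $I_0$ contains $\gtrsim1/\sigma$ disjoint intervals $Q$ of length $2\sigma$ with
$$\Lambda(Q)\lesssim\mu,\qquad\int_Q|p''|\lesssim\sigma .$$
Fix one of them, with center $t$. Write $z_i=(x_i-t)/\sigma$ and $S_f=\sum_if(z_i)$. For each fixed smooth $f$ supported in $[-1,1]$, Lemma 6 and Taylor's formula give
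$$\mathrm{Var}\,S_f\lesssim\mu,\qquad\mathbb ES_f=\mu\Big(p(t)\int f+\sigma p'(t)\int zf(z)\,dz+O(\sigma^2)\Big). \tag{14}$$

*Step 2: a statistic that cannot be estimated.* Fix a nonzero smooth even function $0\le\chi\le1$ supported in $[-1,1]$, and let $g(z)=z\chi(z)$. Define
$$w_i=\sum_j\chi(z_i)\chi(z_j)(z_i-z_j)=g(z_i)S_\chi-\chi(z_i)S_g .$$
By (12), $w\cdot\nabla V\ge0$. Since $g$ is odd, it has a primitive $f$ supported in $[-1,1]$. Let $\Phi=\sigma S_f$. Direct calculation gives
$$\sigma\,\mathrm{div}\,w=S_\chi S_{g'}-S_gS_{\chi'}-S_{\chi^2},\qquad w\cdot\nabla\Phi=S_\chi S_{g^2}-S_gS_{g\chi},\qquad\|w\|\le2S_\chi^{3/2}.$$

The assumption $\sigma\le n^{-1/5}$ says exactly that $\mu\sigma^4\le1$. We use it with (14) as follows.

- The function $\chi$ gives $\mathbb ES_\chi^2\lesssim\mu^2$.
- The function $g'$ is even and has integral zero, so $\mathbb ES_{g'}^2\lesssim\mu+\mu^2\sigma^4\lesssim\mu$.
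- The functions $g$, $\chi'$ and $g\chi$ are odd, so their sums have second moments $\lesssim\mu+\mu^2\sigma^2\lesssim\mu^{3/2}$.

The Cauchy–Schwarz and Hölder inequalities then give
$$\sigma\,\mathbb E|\mathrm{div}\,w|+\mathbb E\|w\|+\mathbb E|S_gS_{g\chi}|\lesssim\mu^{3/2}.$$
The product $S_\chi S_{g^2}$ is nonnegative. Both factors have mean $\asymp\mu$ and variance $\lesssim\mu$, so the product is $\gtrsim\mu^2$ outside an event of probability $O(1/\mu)$. Lemma 9 therefore yields
$$\mathbb P\big(|\Phi(X)-\hat\Phi|<a\big)\lesssim\frac a{\sigma\sqrt\mu}+\frac1{\sqrt\mu}.$$
This probability is at most $1/4$ when $a=c\sigma\sqrt\mu$, provided that $c$ is small and $C_0$ is large.

*Step 3: summation over cells.* Take $\hat\Phi=\Phi(X')$, with $X'$ as in (1). Let $T_Q$ be the total number of entries of $X$ and $X'$ in $Q$. Then
$$|\Phi(X)-\Phi(X')|\le T_Q^{1/2}\,\|h_Q(\vec X)-h_Q(\vec X')\|.$$
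Since $\mathbb ET_Q\lesssim\mu$, we have $T_Q\lesssim\mu$ with probability at least $3/4$. Step 2 then implies $\mathbb E\|h_Q(\vec X)-h_Q(\vec X')\|^2\gtrsim\sigma^2$. For disjoint intervals,
$$\|\vec X-\vec X'\|^2\ge\sum_Q\|h_Q(\vec X)-h_Q(\vec X')\|^2. \tag{15}$$
There are $\gtrsim1/\sigma$ cells, so (1) gives (13). $\blacksquare$

## VII. Extremal Priors

Three examples complete the proof of Theorem 1.

### A. Exponential Entries Attain the Supremum

Let the $X_i$ be i.i.d. standard exponential variables. Centering puts $X$ in $\mathcal C_n$ and does not change the MMSE. By Lemma 3, it suffices to consider $1/n\le\sigma\le1$.

The density of $Y_1$ is at most $e^{-y+1/2}$. Hence, for $t\ge1$, the density of $(X_1,Y_1,X_1')$ is $\gtrsim e^{-t}/\sigma^2$ on $[t-\sigma,t]\times[t,t+\sigma]^2$. It follows that $\mathbb P(X_1\le t<X_1')\gtrsim\sigma e^{-t}$.

Let $N'$ be the counting function of $X'$. Then $D(t)=N(t)-N'(t)$ is a sum of i.i.d. symmetric variables with values in $\{0,\pm1\}$. Its variance satisfies $v\gtrsim n\sigma e^{-t}$, and its fourth moment is at most $3v^2+v$. By Hölder's inequality, $\mathbb E|D(t)|\gtrsim\sqrt v$ whenever $v\gtrsim1$.

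Let $Q=(k,k+1)$ for an integer $1\le k\le1+\log(n\sigma)$. Let $T$ count the entries of $X$ and $X'$ that exceed $k$, so that $\mathbb ET=2ne^{-k}$. The vector $h_Q(\vec X)-h_Q(\vec X')$ has at most $T$ nonzero entries, and its $\ell_1$-norm is $\int_Q|D|$. Therefore
$$\mathbb E\|h_Q(\vec X)-h_Q(\vec X')\|^2\ge\frac{\big(\mathbb E\int_Q|D|\big)^2}{\mathbb ET}\gtrsim\sigma .$$
Summing with (15) gives $m_X(\sigma)\gtrsim\sigma\log(1+n\sigma)$. This proves (2).

### B. Uniform Entries Attain the Infimum for $\sigma\le n^{-1/5}$

Let the $X_i$ be i.i.d. uniform on $[-\sqrt3,\sqrt3]$. Since $m_X\le n\sigma^2$, it suffices to show $m_X\lesssim\sigma$ for $\sigma\ge1/n$. By (1), symmetry and the standard double integral formula for $W_2^2$ (cf. [6]),
$$m_X(\sigma)=\mathbb E\sum_k(X_{(k)}-X'_{(k)})_+^2=2\iint_{-\sqrt3<r<t<\sqrt3}\mathbb E\big(N'(r)-N(t)\big)_+\,dr\,dt .$$
The difference $N'(r)-N(t)$ is a sum of $n$ i.i.d. terms in $\{0,\pm1\}$. Each term equals $1$ with probability
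$$a=\mathbb P(X_1'\le r,\ X_1>t)\le2\,\mathbb P(|X_1-t|\le\sigma|Z_1|)\lesssim\sigma ,$$
and equals $-1$ with probability $a+b$, where $b=(t-r)/(2\sqrt3)$. For $\lambda=(n\sigma)^{-1/2}\le1$, the bound $x_+\le e^{\lambda x}/\lambda$ gives
$$\mathbb E\big(N'(r)-N(t)\big)_+\le\lambda^{-1}\exp\big(2na\lambda^2-nb\lambda/2\big).$$
The double integral is thus $\lesssim1/(n\lambda^2)=\sigma$.

### C. A Rigid Prior Attains the Infimum for $\sigma\ge n^{-1/5}$

We construct an exchangeable log-concave vector $\xi$ with
$$\mathrm{Var}(\xi_1-\xi_2)\gtrsim1,\qquad\mathrm{Var}(\vec\xi)\lesssim n^{-1/5}. \tag{16}$$
The idea is to suppress the fluctuations of about $n^{1/5}$ symmetric statistics, using a penalty that is mild enough to preserve convexity.

*Construction.* Let $d=\lceil n^{1/5}\rceil$ and $\delta=1/d$. Fix three smooth functions:

- $\psi$ vanishes on $(-\infty,0]$, and $\psi''$ is a probability density supported in $[0,1]$ and bounded by $2$.
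- $\kappa$ satisfies $\kappa'(u)=2\arctan u$.
- $\omega$ is convex and nonnegative, has bounded second derivative, vanishes on $[0,1]$, and satisfies $\omega(x)\ge n^2\,\mathrm{dist}(x,[0,1])^2-1$.

For $c\in\mathbb R^d$ and $k=0,\dots,d-1$, define
$$u_k(x)=\delta^2\sum_i\psi(x_i/\delta-k)-c_k,\qquad U(x)=\sum_i\big(5x_i^2+\omega(x_i)\big)+\sum_k\kappa(u_k(x)).$$
Let $\xi$ have density proportional to $e^{-U}$. The Hessian of $U$ is bounded. At each point, at most one of the functions $\psi''(\cdot/\delta-k)$ is nonzero. Since $|\kappa'|\le\pi$,
$$\nabla^2U\succeq(10-2\pi)I+\sum_k\frac2{1+u_k^2}\,\nabla u_k\nabla u_k^{\mathsf T}. \tag{17}$$
Thus $\xi$ is exchangeable and log-concave, and Lemma 4 applies to it with $\sigma=1$.

The last sum in $U$ is $\pi$-Lipschitz in each coordinate. Hence, uniformly in $c$, the conditional density of $\xi_1$ given the other entries is $\asymp1$ on $[0,1]$ and $\lesssim e^{-\omega}$ everywhere. This proves the first part of (16). It also gives
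$$\mathbb E\|\xi-h_{[0,1]}(\xi)\|^2\lesssim n^{-2}. \tag{18}$$
Let $p=e^{-W}$ now denote the density of $\xi_1$. On $[0,1]$ we have $p\asymp1$ and $|W'(t)|=|\mathbb E[\partial_1U|\xi_1=t]|\lesssim1$. Therefore
$$\int_0^1\big(W''+(W')^2\big)p\lesssim1. \tag{19}$$

*Choice of $c$.* The map $c\mapsto\big(\delta^2\sum_i\mathbb E\psi(\xi_i/\delta-k)\big)_k$ is continuous and has bounded range. By Brouwer's theorem it has a fixed point, which we take as $c$. Then $\mathbb Eu_k(\xi)=0$ for every $k$. By (K3) and (17),
$$\mathbb Eu_k^2=\mathrm{Var}\,u_k\le\tfrac12\,\mathbb E(1+u_k^2),$$
so $\mathrm{Var}\,u_k\le1$.

*Rigidity.* For $0\le k\le d-2$, let $\theta_k(x)=\psi(x/\delta-k)-\psi(x/\delta-k-1)$. This function increases from $0$ to $1$ across $J_k=[k\delta,(k+2)\delta]$. Up to an additive constant, $\sum_i\theta_k(\xi_i)=\delta^{-2}(u_k-u_{k+1})$, so its variance is at most $4\delta^{-4}$.

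For $t\in J_k$, the function $1_{(t,\infty)}-\theta_k$ is bounded by one and supported in $J_k$. By (4),
$$\mathrm{Var}\,N(t)\lesssim\delta^{-4}+n\int_{J_k}\big(W''+(W')^2\big)p .$$
The intervals $J_k$ cover $[0,1]$ with bounded overlap. Hence (19) gives
$$\int_0^1\mathrm{Var}\,N(t)\,dt\lesssim\delta^{-4}+n\delta\lesssim n^{4/5}.$$
Lemma 7 with $S=[0,1]$, together with (18), proves the second part of (16).

*Making the prior isotropic.* Let $\eta$ be exchangeable, with a log-concave density on the hyperplane $\mathbf 1^\perp$ and with $\mathrm{Var}(\eta_1-\eta_2)=2$. Its mean is zero and its covariance is $I-\mathbf 1\mathbf 1^{\mathsf T}/n$. For an independent standard Gaussian variable $G$, the vector $\tilde\eta=\eta+G\mathbf 1/\sqrt n$ therefore belongs to $\mathcal C_n$. Sorting commutes with adding a multiple of $\mathbf 1$, so
$$m_{\tilde\eta}(\sigma)=\mathrm{mmse}(\vec\eta\,|\,\eta+\sigma Z)+\frac{\sigma^2}{1+\sigma^2}. \tag{20}$$
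Take $\eta$ to be the suitable multiple of $\xi-\bar\xi\mathbf 1$. By (16), $\mathrm{Var}(\vec\eta)\lesssim n^{-1/5}$. Thus $m_{\tilde\eta}(\sigma)\lesssim n^{-1/5}+s^2$ for every $\sigma$. This proves (3), and with it Theorem 1. $\blacksquare$

## Appendix A: Proof of Lemma 4

Fix a coordinate, say the first, and omit its index from $p$ and $W$. For $g\in C_c^\infty(\mathbb R^n)$, let $G(t)=\mathbb E_tg$, where $\mathbb E_t$ denotes expectation given $\xi_1=t$.

*Step 1: an inequality on slices.* We show that
$$G'(t)^2\le\sigma^2W''(t)\,\mathbb E_t\|\nabla g\|^2. \tag{21}$$
Put $\zeta=\partial_1U-\mathbb E_t\partial_1U$. Differentiation under the integral gives
$$G'=\mathbb E_t\partial_1g-\mathbb E_t[g\zeta],\qquad W''=\mathbb E_t\partial_{11}U-\mathbb E_t\zeta^2 .$$
Let $\mathcal L_t$ be the operator in (K4) for the slice $\{x_1=t\}$. Choose a sequence of functions $\varphi\in C_c^\infty(\mathbb R^{n-1})$ with $\mathcal L_t\varphi\to\zeta$ in mean square, and let $v=(1,\nabla\varphi)$. Integration by parts and (K4) give
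$$\mathbb E_t[\nabla g\cdot v]=\mathbb E_t\partial_1g-\mathbb E_t[g\,\mathcal L_t\varphi]\to G'(t),$$
$$\sigma^{-2}\mathbb E_t\|v\|^2\le\mathbb E_t\langle\nabla^2U\,v,v\rangle\le\mathbb E_t\partial_{11}U-2\mathbb E_t[\zeta\mathcal L_t\varphi]+\mathbb E_t(\mathcal L_t\varphi)^2\to W''(t).$$
In particular $W''>0$, and the Cauchy–Schwarz inequality proves (21). Integrating in $t$,
$$\int\frac{(G')^2}{W''}\,p\le\sigma^2\,\mathbb E\|\nabla g\|^2. \tag{22}$$

*Step 2: duality.* Put $\mathcal E(g)=\mathbb E\|\nabla g\|^2+\sigma^{-2}\mathbb Eg^2$. For $\varphi\in C_c^\infty(\mathbb R^n)$, (K4) gives $\sum_i\mathcal E(\partial_i\varphi)\le\mathbb E(\mathcal L\varphi)^2$. Since $e^{-U}\mathcal L\varphi=\mathrm{div}(e^{-U}\nabla\varphi)$, every bounded $f$ satisfies
$$\mathbb E[f(\xi_i)\mathcal L\varphi]=\int f\,(p_iG_i)',\qquad G_i(t)=\mathbb E[\partial_i\varphi|\xi_i=t].$$
Suppose that, for each coordinate $i$, we have $\big(\int f(p_iG)'\big)^2\le A_i\,\mathcal E(g)$ for all $g$. Then the Cauchy–Schwarz inequality and the density statement in (K4) give $\mathrm{Var}\sum_if(\xi_i)\le\sum_iA_i$.

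*Step 3: proof of (4).* We have $(pG)'=p(G'-W'G)$. By (22) and $\int G^2p\le\mathbb Eg^2$, we may take $A=\sigma^2\int f^2(W''+(W')^2)p$.

*Step 4: proof of (5).* For $f=1_{(t,\infty)}$, we have $\int f(pG)'=-p(t)G(t)$. Let $F$ and $q$ be the distribution and survival functions of $p$. Then
$$G(t)-\mathbb Eg=\int_{-\infty}^tG'F-\int_t^\infty G'q .$$
By (22), the square of this quantity is at most $\sigma^2J\,\mathbb E\|\nabla g\|^2$, where
$$J=\int_{-\infty}^t\frac{F^2W''}p+\int_t^\infty\frac{q^2W''}p .$$
Now use the identity
$$\Big(\frac{F^2W'}p\Big)'=\frac{F^2W''}p+\frac{(FW'+p)^2}p-p .$$
To the left of the mode, log-concavity gives $F|W'|\le p$, so $F^2W'/p\to0$ at $-\infty$. The first integral in $J$ is therefore at most $(F^2W'/p+F)(t)$. By reflection, the second is at most $(-q^2W'/p+q)(t)$. Hence $J\le1+|W'(t)|/p(t)$, and
$$p(t)|G(t)|\le p(t)(\mathbb Eg^2)^{1/2}+\sigma\big(p(t)^2+|p'(t)|\big)^{1/2}(\mathbb E\|\nabla g\|^2)^{1/2}.$$
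We may thus take $A=\sigma^2(2p(t)^2+|p'(t)|)$. $\blacksquare$

## Appendix B: Proof of Lemma 5

We apply (K5) to two disjoint slabs $A$ and $B$ defined by the first coordinate. A needle with $\mathbb P(A|\alpha)>0$ meets both slabs. It can therefore be parametrized by its first coordinate, as $x_\alpha(r)=x_\alpha(0)+rv_\alpha$. Let $p_\alpha$ and $q_\alpha$ be the density and survival function of $X_1$ on such a needle, and set them to zero on the other needles.

Let $\gamma$ be the density of $\sigma Z$. For almost every $(r,y)$ with $r$ in the range defining $A$, the joint density of $(X_1,Y)$ is
$$H(r,y)=\mathbb E\big[p_\alpha(r)\,\gamma(y-x_\alpha(r))\big]. \tag{23}$$

We first bound $\|v_\alpha\|$. Given $\alpha$, draw $X^B$ from the law of $X$ on $\alpha\cap B$, independently of $X$. By (K5), $\alpha$ has the same law given $A$ as given $B$. Hence, given $X\in A$, the vector $X^B$ has the law of $X$ conditioned on $B$.

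Let $A'\subset A$. Given $X\in A'$, the laws of both $X$ and $X^B$ have density at most $1/(\mathbb P(A')\mathbb P(B))$ with respect to the prior. Moreover, $\|v_\alpha\|\,|X_1-X_1^B|=|u(X)-u(X^B)|$. The exponential tail bound in (K1) therefore gives
$$\mathbb E\big[\|v_\alpha\|^2\,\big|\,X\in A'\big]\lesssim\frac1{\mathrm{dist}(A',B)^2}\log^2\frac e{\mathbb P(A')\mathbb P(B)}. \tag{24}$$

*Proof of (7).* Take $A=\{x_1\ge0\}$ and $B=\{x_1\le-1/4\}$. By (K6), $\mathbb P(B)\ge1/10$. On a needle that charges $A$, and for $t\ge0$, it follows that
$$1-q_\alpha(t)\ge\mathbb P(B|\alpha)\ge q_\alpha(t)/10 ,$$
so $1-q_\alpha(t)\ge1/11$. Since $p_\alpha/(1-q_\alpha)$ is nonincreasing, $\sup_{r\ge t}p_\alpha(r)\le11p_\alpha(t)$. By unimodality, the total variation of $p_\alpha$ on $(t,\infty)$ is at most $22p_\alpha(t)$.

Bound the supremum over $r>t$ of the integrand in (23) by its total variation in $r$, and integrate over $y$. Since $H$ is continuous and $\int|v\cdot\nabla\gamma|\le\|v\|/\sigma$, we obtain, for almost every $t>0$,
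$$\mathbb E\sup_{r\ge t}p_1(r|Y)=\int\sup_{r\ge t}H(r,y)\,dy\le22\,p(t)+\frac1\sigma\,\mathbb E\big[\|v_\alpha\|1\{X_1>t\}\big].$$
By (24), the last expectation is $\lesssim q(t)\log(e/q(t))/(1+t)$.

The hazard rate $p/q$ is nondecreasing and is at least $1/8$ at zero. Hence
$$\log\frac e{q(t)}\le2+t\,\frac{p(t)}{q(t)}\lesssim(1+t)\frac{p(t)}{q(t)}.$$
This proves (7) for almost every $t>0$. Monotone convergence from the right gives every $t\ge0$.

*Proof of (8).* Take $A=\{x_1\in I_j\cup I_{j+1}\}$ and $B=\{x_1\in I_{j+3}\}$. Suppose that $b=-(\log p_\alpha)'(r)>0$ at some $r\in I_j$ in the interior of the support of $p_\alpha$. The hazard rate of $p_\alpha$ is then at least $b$ to the right of $r$. Thus
$$\mathbb P(A|\alpha)\ge q_\alpha(t_{j+1})-q_\alpha(t_{j+2})\ge(e^{b\ell_{j+1}}-1)\,q_\alpha(t_{j+2})\ge(e^{b\ell_{j+1}}-1)\,\mathbb P(B|\alpha).$$
By (K5) and (6), $b\le C/\ell_j$. The support of $p_\alpha$ extends to the right of $I_j$, so $p_\alpha$ has no downward jump in $I_j$. Consequently, $e^{Cr/\ell_j}p_\alpha(r)$ is nondecreasing on $I_j$.

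Differentiate (23) in the sense of distributions and use this monotonicity. For almost every $(r,y)$ with $r\in I_j$,
$$W_1'(r|y)=-\frac{\partial_rH(r,y)}{H(r,y)}\le\frac C{\ell_j}+\frac1\sigma\,\mathbb E\big[|v_\alpha\cdot Z|\,\big|\,X_1=r,\ Y=y\big].$$
By Jensen's inequality, the independence of $Z$ and $X$, and (24),
$$\mathbb E\big[W_1'(X_1|Y)_+^2\,1\{X_1\in I_j\}\big]\lesssim\frac{2^{-|j|}}{\ell_j^2}+\frac{2^{-|j|}(1+|j|)^2}{\sigma^2\ell_{j+2}^2}.$$
The negative part is handled by the reflected argument, with $A=\{x_1\in I_{j-1}\cup I_j\}$ and $B=\{x_1\in I_{j-3}\}$. With (6), this gives (8). $\blacksquare$

## Appendix C: Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* Let $\bar N=\mathbb EN$, so that $\bar N'=\rho$. For $v\in(0,n)$, put $x(v)=\xi_{(\lceil v\rceil)}$ and $z(v)=\bar N^{-1}(v)$. If $t$ lies strictly between $x(v)$ and $z(v)$, then $v$ lies between $N(t)$ and $\bar N(t)$.

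Let $g\ge0$ belong to $L^2(0,n)$, and let $g^*$ be its uncentered Hardy–Littlewood maximal function. Then
$$\int_0^ng(v)\,|h_S(x(v))-h_S(z(v))|\,dv\le\int_S|N-\bar N|\,g^*(\bar N)\,dt\le\Big(\int_S\frac{(N-\bar N)^2}\rho\Big)^{1/2}\|g^*\|_2 .$$
The maximal inequality $\|g^*\|_2\lesssim\|g\|_2$ and duality give
$$\int_0^n|h_S(x(v))-h_S(z(v))|^2dv\lesssim\int_S\frac{(N-\bar N)^2}\rho .$$
Since $z$ is deterministic, the expectation of the left side is at least $\mathrm{Var}\,h_S(\vec\xi)$. $\blacksquare$

*Proof of Lemma 8.* Let $\eta=h(\vec\xi)$, which is a 1-Lipschitz function of $\xi$. Fix an integer $d\ge1$. Divide the ranks into blocks $R_1=\{k:\mathbb E\eta_k\le b/d^2\}$ and
$$R_r=\{k:(r-1)^2b/d^2<\mathbb E\eta_k\le r^2b/d^2\},\qquad2\le r\le d .$$
Put $T_r=\sum_{k\in R_r}\mathbb E\eta_k$.

For a nonempty block, let $D_r$ be the distance of $(\eta_k)_{k\in R_r}$ from the constant vectors. Both $D_r$ and $|R_r|^{-1/2}\sum_{k\in R_r}\eta_k$ are 1-Lipschitz in $\xi$, where $|R_r|$ is the size of the block. The Poincaré inequality gives
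$$\sum_{k\in R_r}\mathrm{Var}\,\eta_k\le\sigma^2+\mathbb ED_r^2\le2\sigma^2+(\mathbb ED_r)^2 .$$
For $r\ge2$, we have $D_r\le|R_r|^{1/2}(\eta_{\max R_r}-\eta_{\min R_r})$. Therefore
$$(\mathbb ED_r)^2\le\frac{T_rd^2}{(r-1)^2b}\Big(\frac{(2r-1)b}{d^2}\Big)^2\le\frac{9bT_r}{d^2}.$$
For $r=1$, we have $D_1^2\le\eta_{\max R_1}\sum_{k\in R_1}\eta_k$, so $(\mathbb ED_1)^2\le bT_1/d^2$ by the Cauchy–Schwarz inequality.

Summing over the blocks gives $\mathrm{Var}\,\eta\le2\sigma^2d+9bT/d^2$. If $bT\ge\sigma^2$, choose $d=\lceil(bT/\sigma^2)^{1/3}\rceil$. Otherwise, use $\mathrm{Var}\,\eta\le\mathbb E\|\eta\|^2\le bT$. $\blacksquare$

## Appendix D: Proof of Corollary 2

Let $\eta$ be as in (20). We first show that
$$\min\{n\sigma^2,\sigma,n^{-1/5}\}\lesssim\mathrm{mmse}(\vec\eta\,|\,\eta+\sigma Z)\lesssim s\log(1+ns). \tag{25}$$
The upper bound follows from (2) and (20).

For $\sigma\le n^{-1/5}$, we have $\sigma^2\le n^{-1/5}\min\{n\sigma^2,\sigma\}$. If $n$ exceeds a universal constant, the lower bound therefore follows from (3) and (20) in this range. Monotonicity extends it to larger $\sigma$.

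For bounded $n$, the density of $\eta$ on $\mathbf 1^\perp$ is bounded by a universal constant [22, Thm. 5.14]. The same then holds for $\vec\eta$, so $\mathrm{Var}(\vec\eta)\gtrsim1$. By (K1) and (K2), the MMSE is $\gtrsim s^2$. This proves (25).

Now let $\eta=X-\bar X\mathbf 1$. By symmetry, $\vec Y$ can be replaced by $Y$. Using only the projection of $Y$ onto $\mathbf 1^\perp$ gives the upper bound of the corollary.

For the lower bound, reveal $\bar X$ to the estimator. Given $\bar X$, the vector $\eta$ is exchangeable and log-concave on $\mathbf 1^\perp$, with scale $a$ defined by $a^2=\frac12\mathbb E[(X_1-X_2)^2|\bar X]$. Rescaling (25) shows that the conditional MMSE is
$$\gtrsim\min\{n\sigma^2,\ a\sigma,\ a^2n^{-1/5}\}.$$
We have $\mathbb Ea^2=1$, and $\mathbb Ea^4\lesssim1$ because $X_1-X_2$ is log-concave. The Paley–Zygmund inequality gives $\mathbb P(a^2\ge1/2)\gtrsim1$, and the lower bound follows. $\blacksquare$

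## References

[1] A. Dytso, M. Cardone, and H. V. Poor, "Estimating noisy order statistics," arXiv:1901.06294, 2019.

[2] M. Jeong, A. Dytso, M. Cardone, and H. V. Poor, "Recovering data permutations from noisy observations: The linear regime," arXiv:2005.07812, 2020.

[3] Y. Malinovsky and Y. Rinott, "Prediction of ordered random effects in a simple small area model," arXiv:0909.4551, 2009.

[4] P. Rigollet and J. Weed, "Uncoupled isotonic regression via minimum Wasserstein deconvolution," arXiv:1806.10648, 2018.

[5] C. Durot and D. Mukherjee, "Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise," arXiv:2404.09306, 2024.

[6] S. Bobkov and M. Ledoux, "One-dimensional empirical measures, order statistics, and Kantorovich transport distances," *Mem. Amer. Math. Soc.*, vol. 261, no. 1259, 2019.

[7] S. G. Bobkov and F. Götze, "Concentration of empirical distribution functions with applications to non-i.i.d. models," *Bernoulli*, vol. 16, no. 4, pp. 1385–1414, 2010.

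[8] R. Latała, "Order statistics and concentration of $l_r$ norms for log-concave vectors," arXiv:1011.6610, 2010.

[9] R. Latała and M. Strzelecka, "Two-sided estimates for order statistics of log-concave random vectors," arXiv:1901.01587, 2019.

[10] P. Bizeul, B. Klartag, and J. Lehec, "Presenting a proof of the Kannan–Lovász–Simonovits conjecture," arXiv:2610.05474, 2026.

[11] K. Balasubramanian and S. Kasiviswanathan, "A dimension-free bound on the Poincaré constant of isotropic log-concave measures," arXiv:2610.07728, 2026.

[12] B. Klartag and O. Ordentlich, "The strong data processing inequality under the heat flow," arXiv:2406.03427, 2024.

[13] S. Li and I. Zadik, "Functional inequalities from the fundamental limits of Bayesian estimation," arXiv:2611.05831, 2026.

[14] B. Klartag, "A Berry–Esseen type inequality for convex bodies with an unconditional basis," *Probab. Theory Related Fields*, vol. 145, 2009.

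[15] F. Barthe and B. Klartag, "Spectral gaps, symmetries and log-concave perturbations," *Bull. Hellenic Math. Soc.*, vol. 64, 2020.

[16] K. Ball, F. Barthe, and A. Naor, "Entropy jumps in the presence of a spectral gap," *Duke Math. J.*, vol. 119, 2003.

[17] D. Cordero-Erausquin, "On Berndtsson's generalization of Prékopa's theorem," *Math. Z.*, vol. 249, 2005.

[18] B. Klartag, "Needle decompositions in Riemannian geometry," arXiv:1408.6322, 2014.

[19] R. Peyre, "Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance," *ESAIM Control Optim. Calc. Var.*, vol. 24, 2018.

[20] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[21] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *J. Funct. Anal.*, vol. 214, 2004.

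[22] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, 2007.
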